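# When Spatial Means Identify a Multivariate Spatio-Temporal VAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate spatio-temporal vector autoregression (VAR) follows $m$ variables at $p$ locations. Its transition matrix is restricted by a known spatial graph and by an unknown sparse network among the variables. We ask what can be learned from the $m$ spatial means alone, when the noise is Gaussian and every variable depends on its own past. Under degree and connectivity conditions on the network, and for almost every transition matrix, the true network is the unique sparsest one compatible with the law of the means. The sparsest fit also recovers the transition matrix up to an explicit symmetry group. On spatial graphs of bounded degree, these conditions allow any number of locations. We obtain an exact threshold when the spatial graph consists of disjoint cliques of size $q\ge2$ and the noise covariance is unknown: a $k$-connected Hamiltonian network of out-degree $k\ge2$ is identified in this sense if and only if $m\ge kq+2$. Under the identification conditions, with isotropic noise and fixed dimensions, we give a root-$T$ consistent estimator that uses only the means. We also show that if arbitrary noise covariances are allowed, detecting any arrow can require a record length exponential in $p$.

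## 1 Introduction

VAR models describe lagged dependence in climate, pollution and economic data. When there are many series, the transition matrix is usually assumed to be sparse (Basu and Michailidis, 2015) or spatially local (Schweinberger et al., 2017). Bai (2026) combines the two restrictions for $m$ variables observed at $p$ locations. In that model the block acting from variable $j$ on variable $i$ is
$$B^\star_{ij}=\gamma^\star_{ij}\Theta^\star_{ij}.$$
The matrix $\Gamma^\star=(\gamma^\star_{ij})$ is sparse. Each active $\Theta^\star_{ij}$ has unit Frobenius norm and is supported on a given spatial graph.

Bai's algorithm begins by averaging each variable over space and fitting a sparse VAR(1) to the resulting *mean process*. Averaging keeps only $m$ of the $mp$ coordinates. This raises a basic question: does the mean process determine $\Gamma^\star$ at all? The same question arises whenever only regional or national averages are recorded.

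Two lines of work are closest to this question. The first studies aggregation. An aggregated VAR is in general a VARMA process (Lütkepohl, 1984), and aggregation typically destroys Granger non-causality (Forni and Lippi, 1997). Giacomini and Granger (2004) study the forecasting of spatial aggregates. Pesaran and Chudik (2014) identify distributional features of unit-level coefficients from an aggregate.

The second line studies systems with hidden states. Geiger et al. (2015) allow at most as many hidden series as observed ones, and require either non-Gaussian noise or no feedback into the hidden series. Salehkaleybar et al. (2018) recover links among observed series, and the lengths of latent paths, under structural conditions. Hendrickx et al. (2019) allow few measured nodes, but assume a known topology and a known excitation at every node. Van Waarde et al. (2021) recover an unknown topology from measured inputs and known node dynamics. None of these results covers the mean process. Here there are $p-1$ hidden coordinates per observed series, the noise is Gaussian and unobserved, feedback is present, and the network is unknown.

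We make three contributions. First, we show that under degree and connectivity conditions the sparsest model compatible with the mean process is generically the true one, up to explicit symmetries (Theorem 1). For example, on a nearest-neighbour grid of any size with both sides at least three, a 3-connected network of out-degree three is identified once $m\ge41$. Second, we prove a converse (Theorem 2). For spatial cliques and unknown noise covariance, the two results give an exact threshold for regular, maximally connected Hamiltonian networks (Corollary 1). Without the connectivity conditions, the ancestor relation is still generically identified (Theorem 3). Third, we study estimation from the means. We give a root-$T$ estimator in fixed dimension, show that the VAR(1) initializer generically reports indirect influences as direct, and prove a lower bound on the record length.

The proofs draw on several known ideas. The reduction to similarity transformations goes back to Glover and Willems (1974). The link between generic rank and disjoint paths is used as in van der Woude (1991) and Hendrickx et al. (2019). Comparing tangent spaces at equivalent generic points, and deriving global uniqueness from redundant local uniqueness, are ideas from rigidity theory (Connelly, 2005; Tanigawa, 2015). Asiaee et al. (2026) use dimension counts to study sparsest static Gaussian models. The step particular to our problem is to uncouple the locations, which reduces identification to linear systems whose size does not involve $p$.

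*Outline of this paper.* Section 2 gives the model, the assumptions and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

*Notations.* A star marks a true parameter, $A'$ is the transpose of $A$, and $[X,B]=XB-BX$. The number of nonzero entries, the operator norm and the Frobenius norm are $\|A\|_0$, $\|A\|_2$ and $\|A\|_F$. We write $[m]=\{1,\dots,m\}$, and $e_j$ is a standard basis vector. For an index set $K$, $\mathbb R^K$ is the space of vectors or matrices supported on $K$. A matrix is stable if its spectral radius is below one.

## 2 Model Formulation

Let $n=mp$, and stack the observations variable by variable into $x_t\in\mathbb R^n$. We consider the stationary process
$$x_t=Bx_{t-1}+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,Q).$$
The spatial graph $\mathcal J_0\subseteq[p]^2$ is known, is symmetric, and contains the diagonal. A *model* is a pair $(B,Q)$ in which $B$ is stable, every $p\times p$ block $B_{ij}$ is supported on $\mathcal J_0$, and $Q$ is positive definite. It is *isotropic* if $Q=\sigma^2I$, which is the case treated by Bai (2026). Under Bai's normalization, $|\gamma_{ij}|=\|B_{ij}\|_F$. The *network* of a model is the support of $\Gamma$.

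Put $C=I_m\otimes\mathbf 1_p'$. The mean process is $\bar x_t=p^{-1}Cx_t$. Its law is determined by
$$R(h)=\operatorname{Cov}(Cx_{t+h},Cx_t)=CB^h\Sigma C',\quad h\ge0,\qquad\text{where }\Sigma=B\Sigma B'+Q.\tag{1}$$
Two models are *equivalent* if their mean processes have the same law. It suffices that they share $\mathbf R=(R(0),\dots,R(2n-1))$, because the difference of two sequences of the form (1) satisfies a linear recurrence of order $2n$.

### 2.1 Structure Setup and Model Assumptions

**The spatial graph.** Let $N(s)=\{u:(s,u)\in\mathcal J_0\}$, so that $s\in N(s)$. Define
$$d=\min_s|N(s)|,\qquad D=\max\Big\{2,\ \max_s\#\{u:\operatorname{dist}(s,u)\le2\}\Big\}.$$
Locations $s$ and $u$ are *twins* if $N(s)=N(u)$, that is, if their neighbourhoods have Jaccard index one.

We need one further constant. List all ordered pairs in $\mathcal J_0$ that are not twins. A *move* selects $s,u$ at distance two and deletes the pairs $(s,t)$ and $(t,u)$, for $t\in N(s)\cap N(u)$, that remain on the list. Every listed pair can be deleted by some move, since one of its members has a neighbour that the other lacks. Let $\kappa$ be the least nonnegative integer such that the list can be emptied by moves that each delete at most $\kappa$ pairs.

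| Spatial graph | $D$ | $\kappa$ |
|---|---|---|
| Disjoint cliques of size $q\ge2$ | $q$ | $0$ |
| Nearest-neighbour grid, both sides at least 3 | $\le13$ | $\le2$ |
| Any graph with all neighbourhoods of size at most $\Delta$, $\Delta\ge2$ | $\le\Delta^2$ | $\le2\Delta-2$ |

For the grid, use moves along straight segments of length two. The clique case idealizes the clustered locations in Bai's simulations.

**The network.** Throughout, the true network $G\subseteq[m]^2$ contains all pairs $(i,i)$. Competing networks need not. An off-diagonal pair $(i,j)\in G$ is an *arrow* $j\to i$, and $k_j$ is the number of children of $j$. For $U\subseteq[m]$, let $\partial U$ be the set of variables outside $U$ with a parent in $U$. Let $\mathcal L(G)$ be the space of matrices whose blocks are supported on $\mathcal J_0$ and vanish outside $G$. "Almost every" refers to Lebesgue measure on this space.

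**Assumption 1 (No small bottleneck).** If $j\in U\subseteq[m]$ and $|\partial U|<k_j$, then $|U|+|\partial U|\ge k_jD+2$.

**Assumption 2 (Minimum degree).** The network is weakly connected. Every variable has more than $\kappa$ parents and more than $\kappa$ children.

A network is *$k$-connected* if $m>k$ and it remains strongly connected after the removal of fewer than $k$ variables. Suppose that it is $k$-connected and every $k_j$ equals $k$. Then $|\partial U|<k$ forces $U\cup\partial U=[m]$ for nonempty $U$, and the two assumptions reduce to
$$m\ge kD+2,\qquad k>\kappa.\tag{2}$$
An example is the ring with arrows $j\to j+1,\dots,j+k$ modulo $m$.

**Symmetries.** Let $\mathcal T$ be the algebra of $p\times p$ matrices supported on pairs of twins. Let $\mathcal S$ be the group of matrices
$$S=\operatorname{diag}(\Pi F_1,\dots,\Pi F_m),$$
where $\Pi$ is the permutation matrix of an automorphism of $\mathcal J_0$, and each $F_i\in\mathcal T$ is invertible with $\mathbf 1'F_i=\mathbf 1'$. Replacing $x_t$ by $Sx_t$ changes neither the mean process, nor the spatial restriction, nor the network. The means can therefore identify $B$ at best up to conjugation by $\mathcal S$. The orthogonal elements form a subgroup $\mathcal S_0$, which also preserves isotropy and every $|\gamma_{ij}|$.

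### 2.2 Model Parameters Estimation

Let $\widehat{\mathbf R}$ be the sample version of $\mathbf R$, computed from $\bar x_0,\dots,\bar x_T$. Let $\mathcal K$ be a compact set of isotropic models $(B,\sigma)$ that contains the truth. Define
$$(\widehat B,\widehat\sigma)\in\operatorname*{arg\,min}_{(B,\sigma)\in\mathcal K}\Big\{\|\widehat{\mathbf R}-\mathbf R(B,\sigma)\|_F+\tau_T\|\Gamma\|_0\Big\}.\tag{3}$$
The minimum exists because the objective is lower semicontinuous.

## 3 Theoretical Properties

### 3.1 Identification from the Mean Process

Every invertible $S$ with $CS=C$ gives a VAR $Sx_t$ with the same means, usually with a dense transition matrix. We therefore compare the truth with competitors that are at least as sparse.

**Theorem 1 (Identification).** *Let Assumptions 1 and 2 hold, and fix a positive definite $Q^\star$. For almost every stable $B^\star\in\mathcal L(G)$, the following holds for every equivalent model $(\widetilde B,\widetilde Q)$ with $\|\widetilde\Gamma\|_0\le\|\Gamma^\star\|_0$.*

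*(a) We have $\widetilde B=SB^\star S^{-1}$ for some $S\in\mathcal S$. In particular, the network of $\widetilde B$ is $G$.*

*(b) If both models are isotropic, their noise variances agree and $S\in\mathcal S_0$. In particular, $|\widetilde\gamma_{ij}|=|\gamma^\star_{ij}|$ for all $i,j$.*

**Remark 1.** The competitor need not be generic, and its network need not satisfy the assumptions. If $\mathcal J_0$ has no nontrivial automorphism, then $\mathcal S=\{I\}$ and every entry of $B^\star$ is identified. If there are distinct twins, then $\mathcal S$ has positive dimension, but the network is still identified.

### 3.2 The Required Number of Variables

**Theorem 2 (Non-identification).** *Let $k\ge2$ be an integer and let $d\ge2$. Suppose that $G$ has at least $km$ arrows.*

*(a) Suppose that $m\le kd+1$ and that $G$ has a directed Hamiltonian cycle. There is a nonempty open set of stable $B^\star\in\mathcal L(G)$ for which, whatever $Q^\star$ is, some equivalent model has a network different from $G$ and satisfies $\|\widetilde\Gamma\|_0\le\|\Gamma^\star\|_0$.*

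*(b) Suppose that $2m\le kd$. For almost every stable $B^\star\in\mathcal L(G)$, the model $(B^\star,\sigma^2I)$ is equivalent to some $(\widetilde B,\sigma^2I)$ with $\widetilde B\in\mathcal L(G)$ not conjugate to $B^\star$ under $\mathcal S_0$.*

The competitor in part (a) need not be isotropic. Part (b) shows that, even under isotropy, identifying the transition matrix requires order $kd$ variables. For cliques we have $d=D=q$ and $\kappa=0$, so (2), Theorem 1(a) and Theorem 2(a) give the following.

**Corollary 1 (Exact threshold).** *Let $\mathcal J_0$ consist of any number of disjoint cliques of size $q\ge2$. Let $G$ be $k$-connected and Hamiltonian, with all out-degrees equal to $k\ge2$. Allow competitors to have any noise covariance. Then $G$ is the unique sparsest network among equivalent models, for almost every stable $B^\star\in\mathcal L(G)$, if and only if*
$$m\ge kq+2.$$

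The next result does not require Assumptions 1 and 2 of the whole network. We call $j$ an ancestor of $i$ if there is a directed path, possibly trivial, from $j$ to $i$.

**Theorem 3 (General networks).** *Fix $Q^\star$. For almost every stable $B^\star\in\mathcal L(G)$, the ancestor relation of every equivalent model contains that of $G$.*

*Suppose also that the two ancestor relations are equal, and let $K$ be a strongly connected component of $G$ whose induced network satisfies Assumptions 1 and 2. If $\|\widetilde\Gamma_{KK}\|_0\le\|\Gamma^\star_{KK}\|_0$, then $\widetilde\Gamma_{KK}$ and $\Gamma^\star_{KK}$ have the same support.*

### 3.3 Estimation Consistency Rate

In the next two results, $m$ and $p$ are fixed and $T\to\infty$.

**Theorem 4 (Estimation from the means).** *Let Assumptions 1 and 2 hold, and let the true model be isotropic. Suppose that $\tau_T\to0$ and $\sqrt T\tau_T\to\infty$. For almost every stable $B^\star\in\mathcal L(G)$, the estimator (3) has network $G$ with probability tending to one, and*
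$$\max_{i,j}\big||\widehat\gamma_{ij}|-|\gamma^\star_{ij}|\big|\le\min_{S\in\mathcal S_0}\|\widehat B-SB^\star S'\|_F=O_P(T^{-1/2}).$$

A VAR(1) fit to the same data does not have this property.

**Proposition 1 (Limit of the VAR(1) initializer).** *Let $p\ge2$ and let the true model be isotropic. The lasso VAR(1) estimate for the mean process, with penalty level tending to zero, converges in probability to $R(1)R(0)^{-1}$. For almost every stable $B^\star\in\mathcal L(G)$, entry $(i,j)$ of this limit is nonzero whenever $j\ne i$ is an ancestor of $i$.*

**Remark 2.** Suppose that some variable has a proper ancestor that is not its parent. Then this initializer generically violates the local-initializer assumption of Bai (2026). The failure includes almost all matrices with positive admissible entries, which in fixed dimension meet the sufficient condition suggested there.

Identification for every $p$ does not give a sample size that is uniform in $p$.

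**Proposition 2 (Record length).** *Let the true model be isotropic with $\|B^\star\|_2\le\rho$, where $0<\rho<1$. There is a model with diagonal transition matrix and possibly correlated noise such that the two laws of $(\bar x_0,\dots,\bar x_T)$ are within total variation distance $c_\rho\sqrt{m(T+1)}\,\rho^p$. The constant $c_\rho$ depends only on $\rho$.*

Consequently, consider a test of "no arrows" that is valid for every noise covariance. At such a model, its power can exceed its level by a fixed amount only if $m(T+1)$ is at least of order $\rho^{-2p}$.

## 4 Conclusion and Discussion

Spatial averaging need not destroy the variable network. Under our conditions, the law of the means generically determines the network and, up to symmetry, the local coefficients. For regular, maximally connected networks of out-degree above $\kappa$, the number of variables required depends on the network degree and on the spatial neighbourhood sizes, and not on the number of locations.

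The results have several limits. Assumption 2 excludes variables without parents or children. These can occur in Bai's randomly generated networks, and then Theorem 3 applies in place of Theorem 1. We make no claim about the climate data analysed there. For general spatial graphs, the necessary bound $kd+2$ and the sufficient bound $kD+2$ differ. We have not found the exact threshold when competitors must be isotropic. Finally, (3) is a nonconvex problem for which we give no efficient algorithm, and the constants in Theorem 4 depend on $m$, $p$ and $B^\star$.

## Appendix A: Supporting Lemmas

We drop the stars and write $\mathcal L=\mathcal L(G)$. Let $\mathbb F$ be the field generated by the entries of $Q$. A matrix, or a tuple of matrices, with a prescribed zero pattern is *generic* if its free entries are algebraically independent over $\mathbb F$. Since $\mathbb F$ is countable, almost every matrix is generic.

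We repeatedly use *specialization*: a matrix of rational functions over $\mathbb F$ attains its largest rank at every generic point. To bound the solution space of a linear system at generic points, it therefore suffices to do so at one convenient point.

Let $\mathfrak g$ be the algebra of block-diagonal matrices with all blocks in $\mathcal T$. Left and right multiplication by $\mathfrak g$ preserve $\mathcal L(\widetilde G)$ for every network $\widetilde G$.

For an $n\times n$ matrix $X$ and locations $s,u$, let $X^{su}$ be the $m\times m$ matrix $(X_{ab}(s,u))_{a,b}$. Given $A_1,\dots,A_p\in\mathbb R^G$, the *uncoupled* matrix $B_0\in\mathcal L$ has $B_0^{ss}=A_s$ and $B_0^{su}=0$ for $s\ne u$. Then
$$[X,B_0]^{su}=X^{su}A_u-A_sX^{su}.\tag{4}$$
The columns of $CX$ belonging to location $u$ form the matrix $\sum_sX^{su}$.

**Lemma 1.** *For generic $B\in\mathcal L$, the pair $(B,C)$ is observable. If $B$ is also stable, then for each equivalent model there is an invertible $S$ with*
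$$\widetilde B=SBS^{-1},\qquad CS=C,\qquad\widetilde\Sigma C'=S\Sigma C'.$$

*Proof.* Specialize to $B=\operatorname{diag}(\lambda_a)$ with distinct $\lambda_a\in(-1,1)$. No column of $C$ vanishes, so $(B,C)$ is observable. If coordinate $a$ belongs to variable $i$, then
$$(\Sigma C')(a,i)=\sum_b\frac{Q(a,b)}{1-\lambda_a\lambda_b},$$
where $b$ runs over the coordinates of variable $i$. This rational function is nonzero because it has a pole at $\lambda_a=1$. For suitable $\lambda_a$, therefore, no row of $\Sigma C'$ vanishes, and $(B,\Sigma C')$ is controllable.

Thus the realization (1) is generically minimal. An equivalent model gives a realization of the same dimension, which is then also minimal. Two minimal realizations of one sequence differ by a change of state basis (Kailath, 1980, Chapter 6). This gives $S$. ∎

Assumptions 1 and 2 are in force in Lemmas 2–6.

**Lemma 2.** *Let $K$ be the set of children of $j$, let $k=k_j$, and let $w\in[m]$. The set $E=[m]\setminus(K\cup\{j,w\})$ contains $D-1$ disjoint sets of size $k$, each consisting of the endpoints of $k$ vertex-disjoint paths that start in $K$ and avoid $j$.*

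*Proof.* The subsets of $E$ that are endpoint sets of disjoint paths from $K$ in $G-j$ are the independent sets of a matroid, called a gammoid. Let $r$ be its rank function. By the matroid union theorem (Oxley, 2011), the largest total size of $D-1$ disjoint independent sets is
$$\min_{F\subseteq E}\{|E\setminus F|+(D-1)r(F)\}.$$
Since $r\le k$, it suffices to show that $|E\setminus F|\ge(D-1)(k-z)$ whenever $z=r(F)<k$.

By Menger's theorem, some set $Z$ of $z$ vertices meets every path from $K$ to $F$ in $G-j$. Let $U$ be the set reachable from $j$ in $G-Z$. Then $\partial U\subseteq Z$ and $U\cap F=\emptyset$. Assumption 1 gives $|U|\ge kD+2-z$. Since $D\ge2$,
$$|E\setminus F|\ge|U|-(k+2)\ge k(D-1)-z\ge(D-1)(k-z).\qquad∎$$

**Lemma 3.** *Fix $i\in[m]$. Let $(A_0,\dots,A_{\ell-1})$ be a generic tuple in $\mathbb R^G$, with $\ell\le D$. Suppose that $X_rA_0-A_rX_r\in\mathbb R^G$ for every $r$, and that $\sum_rX_r$ vanishes outside row $i$. Then every $X_r$ is diagonal.*

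*Proof.* By extending the tuple and adding zero matrices $X_r$, we may take $\ell=D$. The diagonal solutions form a space that does not depend on the $A_r$. It is therefore enough to find one tuple with no other solutions. Let $A_0$ have diagonal $1,\dots,m$, entries $A_0(l,i)=1$ for the children $l$ of $i$, and zeros elsewhere.

Fix $j$, with children $K$ and $k=k_j$, and put $V=[m]\setminus\{j\}$. Let $M_r$ consist of the columns indexed by $K$ of $(jI-(A_r)_{VV})^{-1}$.

*Claim.* For generic $A_1,\dots,A_{D-1}$, the rows of $(M_0,\dots,M_{D-1})$ indexed by $V\setminus\{i\}$ form a matrix of full column rank.

If $i\notin K$, put $w=i$ and $I_0=K$. The rows $I_0$ of $M_0$ then form an invertible diagonal matrix.

If $i\in K$, then $i$ has a child $w\notin K\cup\{j\}$. Otherwise $U=\{i,j\}$ would have $|\partial U|=k-1$, contrary to Assumption 1. Put $I_0=(K\setminus\{i\})\cup\{w\}$. Each column $l\ne i$ of $M_0$ is a nonzero multiple of $e_l$, and $M_0(w,i)=1/\{(j-i)(j-w)\}$. So the rows $I_0$ of $M_0$ are again independent.

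Take $I_1,\dots,I_{D-1}$ from Lemma 2. The sets $I_0,\dots,I_{D-1}$ are disjoint and avoid $i$. For $r\ge1$, specialize $A_r$ to the adjacency matrix of the paths ending in $I_r$. The rows $I_r$ of $M_r$ then have exactly one nonzero entry in each row and column.

Now conjugate $A_r$ by the diagonal matrix equal to $\tau$ on $I_r$ and to one elsewhere. This multiplies the rows $I_r$ of $M_r$ by $\tau$. Consider the minor of $(M_0,\dots,M_{D-1})$ on the rows $\bigcup_rI_r$. By Laplace expansion, its coefficient of $\tau^{k(D-1)}$ is, up to sign, the product of the $D$ nonzero minors just found. This proves the claim. A generic choice of $A_1,\dots,A_{D-1}$ satisfies it for all $j$ at once.

Let $(X_r)$ be a solution and let $j\ne i$. Since $A_0e_j=je_j$, we have
$$(jI-A_r)X_re_j\in\mathbb R^{K\cup\{j\}}.\tag{5}$$
Also $A_re_j\in\mathbb R^{K\cup\{j\}}$. Hence the restriction of $X_re_j$ to $V$ lies in the range of $M_r$. These restrictions sum to zero outside coordinate $i$, so they all vanish by the claim.

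For $j=i$, we have $X_rA_0e_i=iX_re_i+\sum_{l\in K}X_re_l$. The last sum lies in $\mathbb R^K$ by the case just proved. So (5) holds again, and the same argument applies. ∎

The next lemma says that infinitesimal identification survives the loss of one mean, or of the spatial restriction on one block.

**Lemma 4.** *For generic $B\in\mathcal L$, each of the following conditions implies $X\in\mathfrak g$.*

*(i) $[X,B]\in\mathcal L$, and $CX$ has at most one nonzero row.*

*(ii) $X$ is block diagonal, and all blocks of $[X,B]$, except possibly one off-diagonal block, are supported on $\mathcal J_0$.*

*Proof.* Fix the exceptional row or block. In case (i), let $\mathcal X$ be the space of $X$ for which $CX$ vanishes outside that row. In case (ii), let $\mathcal X$ be the space of block-diagonal matrices. Elements of $\mathcal X\cap\mathfrak g$ are solutions for every $B$. Choose a complement $\mathcal Y$ of this subspace in $\mathcal X$, defined over $\mathbb Q$. It suffices to find one $B$ with no nonzero solution in $\mathcal Y$.

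Take an uncoupled $B_0$ and a matrix $H\in\mathcal L$ that are jointly generic. Suppose that $B_0+\varepsilon H$ has a nonzero solution in $\mathcal Y$ for every $\varepsilon$. Then there is a solution over $\mathbb R(\varepsilon)$. After clearing denominators and dividing by a power of $\varepsilon$, it has the form
$$Y+\varepsilon Z+\cdots,\qquad Y,Z\in\mathcal Y,\quad Y\ne0.$$

We first show that $Y$ and $Z$ are block diagonal, and that the blocks $Y_a$ of $Y$ are supported on $\mathcal J_0$. In case (ii), block diagonality is given. Entry $(s,u)$ of block $(a,a)$ of $[Y,B_0]$ is $Y_a(s,u)\{A_u(a,a)-A_s(a,a)\}$, which gives the support statement.

In case (i), the constant term gives $[Y,B_0]\in\mathcal L$. Distinct $A_s$ have disjoint spectra, so (4) yields $Y^{su}=0$ for $s\notin N(u)$. Apply Lemma 3 to the matrices $Y^{su}$, $s\in N(u)$, with $A_u$ in the role of $A_0$. They are all diagonal, as required. The linear term gives $[Z,B_0]+[Y,H]\in\mathcal L$. Thus $[Z,B_0]^{su}$ lies in $\mathbb R^G$ and vanishes when $\operatorname{dist}(s,u)>2$. The same argument, applied to the at most $D$ locations within distance two of $u$, shows that $Z$ is block diagonal.

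In both cases, let $s,u$ be at distance two. For every $(a,b)\in G$ other than the exceptional block, the linear term gives
$$Z_a(s,u)A_u(a,b)-A_s(a,b)Z_b(s,u)+\sum_{t\in N(s)\cap N(u)}\{Y_a(s,t)H_{ab}(t,u)-H_{ab}(s,t)Y_b(t,u)\}=0.\tag{6}$$
Follow a sequence of moves as in the definition of $\kappa$. We show by induction that every $Y_a$ vanishes on each deleted pair.

At the move $(s,u)$, regard (6) as a linear system in the $Z_a(s,u)$ and in the entries of the $Y_a$ on the pairs being deleted. Each such entry of $Y$ occurs in at least $\kappa$ equations indexed by arrows, by Assumption 2. Each of these equations contains at most $\kappa$ such entries. Hall's theorem therefore matches the entries to distinct arrow equations.

Each entry of $H$ occurs at most once in this system. Specialize the matched coefficients to one and the other entries of $H$ to zero, and take $A_u=I$ and $A_s=0$. The matched equations force the entries of $Y$ to vanish, and the equations with $a=b$ force $Z_a(s,u)=0$. The system thus has full column rank at our generic point, which completes the induction.

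Every $Y_a$ is therefore supported on twins. Hence $Y\in\mathfrak g\cap\mathcal Y=\{0\}$, a contradiction. ∎

**Lemma 5.** *Let $B\in\mathcal L$ be generic. Suppose that $CS=C$ and $\widetilde B=SBS^{-1}\in\mathcal L(\widetilde G)$, where $|\widetilde G|\le|G|$. Then $S\in\mathcal S$.*

*Proof.* Write $\widetilde{\mathcal L}=\mathcal L(\widetilde G)$.

*Step 1: the tangent spaces agree.* Let $\mathcal A$ be either the algebra of all $n\times n$ matrices or the algebra of block-diagonal matrices, and suppose that $S\in\mathcal A$. Put $\mathcal O=\{[X,B]:X\in\mathcal A,\ CX=0\}$. We claim that
$$S^{-1}\widetilde{\mathcal L}S+\mathcal O=\mathcal L+\mathcal O.\tag{7}$$

Differentiation with respect to a free entry of $B$ is a derivation of the field $\mathbb Q(B)$. In characteristic zero, a derivation extends to any extension field (Lang, 2002, Chapter VIII). Extend it to a derivation $\delta$ of $\mathbb R$, and apply $\delta$ entrywise to $\widetilde B=SBS^{-1}$. This gives
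$$S^{-1}(\delta\widetilde B)S=\delta B+[X,B],\qquad X=S^{-1}\delta S\in\mathcal A.$$
Here $\delta\widetilde B\in\widetilde{\mathcal L}$, because $\delta$ preserves zero entries. Also $CX=C\,\delta S=\delta C=0$. The matrices $\delta B$ form a basis of $\mathcal L$, so the right side of (7) is contained in the left.

If $CX=0$ and $[X,B]=0$, then $CB^hX=0$ for all $h$, and $X=0$ by observability. Let $\mathfrak g_0=\{Y\in\mathfrak g:CY=0\}$. Lemma 4(i) now gives $\dim(\mathcal L\cap\mathcal O)=\dim\mathfrak g_0$. For $Y\in\mathfrak g_0$, the matrix
$$[S^{-1}YS,B]=S^{-1}[Y,\widetilde B]S$$
lies in $S^{-1}\widetilde{\mathcal L}S\cap\mathcal O$. This intersection therefore has dimension at least $\dim\mathfrak g_0$. Since $\dim\widetilde{\mathcal L}\le\dim\mathcal L$, the left side of (7) has dimension at most that of the right. This proves (7).

*Step 2: $S$ is block diagonal.* Take $\mathcal A$ to be the full algebra. Let $Y\in\mathfrak g$ be the projection onto the coordinate of variable $i$ at location $s$. Since $[Y,\widetilde B]\in\widetilde{\mathcal L}$, (7) gives an $X$ with $CX=0$ and
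$$[S^{-1}YS-X,B]\in\mathcal L.$$
The matrix $C(S^{-1}YS-X)=CYS$ vanishes outside row $i$, and its row $i$ is row $(i,s)$ of $S$. By Lemma 4(i), $S^{-1}YS-X$ is block diagonal. So row $(i,s)$ of $S$ is supported on variable $i$. It follows that $S=\operatorname{diag}(S_1,\dots,S_m)$. Hence $\widetilde B$ has network $G$, and $\widetilde G=G$.

*Step 3: the form of the blocks.* Now use (7) for the block-diagonal algebra. Fix an arrow $b\to a$ and let $E\in\mathcal L$ be supported on block $(a,b)$. Then $S^{-1}ES-[X,B]\in\mathcal L$ for some block-diagonal $X$. Lemma 4(ii) gives $X\in\mathfrak g$, and hence $S^{-1}ES\in\mathcal L$. Writing $\mathcal M=\mathbb R^{\mathcal J_0}$ and comparing dimensions, we obtain
$$S_a^{-1}\mathcal MS_b=\mathcal M\quad\text{for every arrow }b\to a.\tag{8}$$

The algebra $\mathcal P=\{F:F\mathcal M\subseteq\mathcal M\}$ consists of the matrices supported on pairs $(s,t)$ with $N(t)\subseteq N(s)$. Its transpose is $\mathcal P'=\{F:\mathcal MF\subseteq\mathcal M\}$, and $\mathcal P\cap\mathcal P'=\mathcal T$. Every variable has a parent and a child. By (8), each $S_a$ therefore normalizes both $\mathcal P$ and $\mathcal P'$, and hence $\mathcal T$.

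Conjugation by $S_a$ must permute the minimal central idempotents of $\mathcal T$, which are the projections onto the twin classes. It preserves their ranks. Thus $S_a=\Pi_aF_a$, where $F_a\in\mathcal T$ and the permutation $\Pi_a$ maps twin classes onto twin classes.

The matrix $F_aB_{aa}F_a^{-1}$ is nonzero on every pair of adjacent classes, and its conjugate by $\Pi_a$ is $\widetilde B_{aa}\in\mathcal M$. So $\Pi_a$ is an automorphism of $\mathcal J_0$. Equation (8) now gives $\Pi_a^{-1}\Pi_b\mathcal M=\mathcal M$. Both $\Pi_a^{-1}\Pi_b$ and its transpose lie in $\mathcal P$, so it lies in $\mathcal T$. By connectedness, every $S_a$ belongs to $\Pi_1\mathcal T$. Together with $CS=C$, this gives $S\in\mathcal S$. ∎

**Lemma 6.** *For generic $B\in\mathcal L$, the conditions $CP=0$ and $P-BPB'\in\mathfrak g$ imply $P=0$.*

*Proof.* Specialize to a generic uncoupled matrix. If $s,u$ are not twins, then $P^{su}=A_sP^{su}A_u'$, so $P^{su}=0$. Fix $u$ and let $s$ range over its at most $D$ twins, including $u$ itself. The remaining conditions are that each $P^{su}-A_sP^{su}A_u'$ is diagonal and that $\sum_sP^{su}=0$.

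Specialize this system to $A_u=I/2$. Column $j$ of $P^{su}$ is then a multiple of $v_j(A_s)$, where $v_j(A)=(I-A/2)^{-1}e_j$. By Assumption 1, more than $D$ variables are reachable from $j$. For each such variable $l$, the span of the vectors $v_j(A)$, $A\in\mathbb R^G$, contains $e_l$. For $l=j$, take $A=0$. For $l\ne j$, subtract the values at the adjacency matrices of a path from $j$ to $l$ with and without its last arrow.

We can therefore choose the other $A_s$ successively so that the vectors $v_j(A_s)$ are independent. A generic choice does this for all $j$, and then every $P^{su}$ vanishes. ∎

## Appendix B: Proofs of the Main Results

**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 5. For (b), consider the symmetric matrix $P=S^{-1}\widetilde\Sigma(S^{-1})'-\Sigma$. Lemma 1 gives $PC'=0$, so $CP=0$. By (1) and part (a),
$$P-BPB'=\widetilde\sigma^2(S'S)^{-1}-\sigma^2I\in\mathfrak g.$$
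Lemma 6 gives $P=0$. Thus $S$ is $\widetilde\sigma/\sigma$ times an orthogonal matrix, and $CS=C$ forces $\widetilde\sigma=\sigma$. ∎

**Proof of Theorem 2.** (a) Number the variables modulo $m$ so that $G$ contains the cycle $j\to j+1$. Partition $\{1,\dots,m-1\}$ into at most $k$ intervals of length at most $d$. Let $\widetilde G$ consist of the diagonal and the arrows $j\to j+l$, where $l$ runs over the left endpoints of the intervals. Then $\widetilde G$ contains the cycle, and $|\widetilde G|\le|G|$.

We can arrange that $\widetilde G\ne G$. Start with the left endpoints $1,1+d,1+2d,\dots$. If $\widetilde G=G$, there are exactly $k\ge2$ intervals. If the last one is shorter than $d$, use the partition with the short interval first, which changes $\widetilde G$. Otherwise $m=kd+1$. Renumbering by $j\mapsto kj$ then turns the offsets $1+rd$ of $G$ into $k-r$. In the new numbering, $G$ contains the cycle and the offset 2. The network built from $1,1+d,\dots$ in that numbering lacks the offset 2.

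Let $B_0$ be stable and uncoupled, with the $A_s$ generic among matrices supported on the cycle and the diagonal. Then $B_0\in\mathcal L(G)\cap\mathcal L(\widetilde G)$. We claim that
$$\mathcal L(\widetilde G)+\{[X,B_0]:CX=0\}=\mathbb R^{n\times n}.\tag{9}$$
Fix $u$. Let $\mathcal W_s=\mathbb R^{\widetilde G}$ for $s\in N(u)$, and $\mathcal W_s=\{0\}$ otherwise. By (4), it suffices to prove that the map
$$(X_s)_{s\in[p]}\longmapsto\Big(\big(X_sA_u-A_sX_s\bmod\mathcal W_s\big)_{s\in[p]},\ \sum_sX_s\Big)$$
is onto. Specialize to $A_u=\operatorname{diag}(1,\dots,m)$ and $A_s=\alpha_sJ$ for $s\ne u$. Here $Je_l=e_{l+1}$, and the $\alpha_s\in(0,1)$ are distinct. Put $\alpha_u=0$.

The first component is onto. For $s\ne u$, this is because the spectra of $A_s$ and $A_u$ are disjoint. For $s=u$, every matrix with zero diagonal is attained. It remains to show that $\sum_sX_s$ takes every value on the kernel of the first component.

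Fix $j\in[m]$ and an interval $\{l,\dots,l+\ell-1\}$ of the partition. For $s\in N(u)$, put
$$v_s=\sum_{h=0}^{\ell-1}(\alpha_s/j)^he_{j+l+h},$$
so that $v_u=e_{j+l}$. The vector $(jI-A_s)v_s$ is supported on $\{j+l,j+l+\ell\}$. Each of these two indices is either $j$ or a child of $j$ in $\widetilde G$. So $X_s=v_se_j'$, with the other components zero, lies in the kernel. There are at least $d\ge\ell$ distinct values $\alpha_s$. By the Vandermonde determinant, the $v_s$ span $e_{j+l},\dots,e_{j+l+\ell-1}$. The choice $X_u=e_je_j'$ also lies in the kernel. This proves (9).

By (9), the map $(S,\widetilde B)\mapsto S^{-1}\widetilde BS$, defined for $CS=C$ and $\widetilde B\in\mathcal L(\widetilde G)$, is a submersion at $(I,B_0)$. Its image contains a neighbourhood of $B_0$ in $\mathbb R^{n\times n}$. It therefore contains a nonempty open subset of $\mathcal L(G)$ consisting of stable matrices with network $G$. For $B$ in this set, $(SBS^{-1},SQS')$ is an equivalent model whose network is contained in $\widetilde G$. That network is not $G$, since $|\widetilde G|\le|G|$ and $\widetilde G\ne G$.

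(b) A generic $B$ has simple eigenvalues. Near it, $R(h)=\sum_{a=1}^n\lambda_a^hW_a$, where the eigenvalues $\lambda_a$ and the $m\times m$ matrices $W_a$ depend holomorphically on $B$. Each $W_a$ has rank one, by minimality. Hence the Jacobian of $B\mapsto\mathbf R$ has rank at most $n+n(2m-1)=2m^2p$. This rank is locally constant at a generic point, so the fibre through $B$ has dimension at least
$$(k+1)m|\mathcal J_0|-2m^2p\ge m|\mathcal J_0|.$$
The inequality uses $|\mathcal J_0|\ge dp$ and $kd\ge2m$. The Lie algebra of $\mathcal S_0$ consists of skew-symmetric elements of $\mathfrak g$, so its orbits have dimension at most $m|\mathcal J_0|/2$. The fibre is therefore not contained in one orbit. ∎

**Proof of Theorem 3.** Take $S$ from Lemma 1. Let $c_i$ be row $i$ of $C$, and put
$$\mathcal V_U(B)=\operatorname{span}\{c_iB^h:i\in U,\ h\ge0\}.$$
Then $\mathcal V_U(B)=\mathcal V_U(\widetilde B)S$.

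Specializing to a diagonal $B$ with distinct entries shows that generically $\dim\mathcal V_U(B)\ge p|U|$. If an arrow $j\to i$ of $G$ enters $U$, add one nonzero entry in block $(i,j)$. One more eigenvector is then not annihilated by $c_i$, so the generic dimension exceeds $p|U|$.

Let $U$ be the set of ancestors of some variable in the competing network. Then $\mathcal V_U(\widetilde B)$ lies in the $p|U|$-dimensional space of row vectors supported on $U$. So no arrow of $G$ enters $U$, which proves the first assertion. Moreover, both $\mathcal V_U(B)$ and $\mathcal V_U(\widetilde B)$ equal that coordinate space, so right multiplication by $S$ preserves it.

If the ancestor relations agree, it follows that $S_{ij}=0$ unless $j$ is an ancestor of $i$. Matrices with this zero pattern form an algebra containing $B$, $\widetilde B$, $S$ and $S^{-1}$. On this algebra the map $M\mapsto M_{KK}$ is multiplicative. Thus $\widetilde B_{KK}=S_{KK}B_{KK}S_{KK}^{-1}$, and $S_{KK}$ preserves the spatial sums of the variables in $K$. Lemma 5, applied to $K$, completes the proof. ∎

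**Proof of Theorem 4.** Write $\theta=(B,\sigma)$ for the truth and $\widehat\theta$ for the estimator. The process is Gaussian with geometrically decaying autocovariances, so $\eta_T=\|\widehat{\mathbf R}-\mathbf R(\theta)\|_F=O_P(T^{-1/2})$. By (3),
$$\|\widehat{\mathbf R}-\mathbf R(\widehat\theta)\|_F+\tau_T\|\widehat\Gamma\|_0\le\eta_T+\tau_T|G|.\tag{10}$$
Hence $\|\widehat\Gamma\|_0\le|G|$ with probability tending to one, and $\mathbf R(\widehat\theta)\to\mathbf R(\theta)$ in probability.

The part of $\mathcal K$ on which $\|\Gamma\|_0\le|G|$ is compact. By continuity and Theorem 1(b), the distance from $\widehat\theta$ to the $\mathcal S_0$-orbit of $\theta$ tends to zero in probability. Block norms are constant on this orbit, so the estimated network equals $G$ with probability tending to one. On that event, (10) gives $\|\mathbf R(\widehat\theta)-\mathbf R(\theta)\|_F\le2\eta_T$.

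After conjugation by an element of $\mathcal S_0$, we may assume that $\widehat\theta$ is near $\theta$. The Jacobian of $\mathbf R$ on the stable part of $\mathcal L\times(0,\infty)$ has a rank that does not depend on $\sigma$ and is maximal at generic $B$. By the constant rank theorem, $\mathbf R$ is a linear projection in smooth local coordinates near $\theta$. The distance from $\widehat\theta$ to the fibre through $\theta$ is therefore at most a constant times $\eta_T$. By Theorem 1(b), this fibre is the orbit. The inequality for $|\widehat\gamma_{ij}|$ follows from the triangle inequality. ∎

**Proof of Proposition 1.** By the ergodic theorem, the convex lasso objective converges to a strictly convex quadratic with minimizer $R(1)R(0)^{-1}$. Its minimizers therefore converge to this matrix. The entries of the limit are rational in $B$ and do not depend on $\sigma$. So it suffices to find one $B$ at which entry $(i,j)$ is nonzero.

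Let $L$ be the adjacency matrix of a path of length $\ell\ge1$ from $j$ to $i$. Take $\sigma=1$ and the uncoupled matrix with $A_1=I/2+\varepsilon L$ and $A_s=0$ for $s>1$. Then
$$R(1)R(0)^{-1}=A_1\Sigma_1\{\Sigma_1+(p-1)I\}^{-1},\qquad\Sigma_1=\sum_{h\ge0}A_1^h(A_1')^h.$$
The coefficient of $\varepsilon^\ell$ is a linear combination of words of length $\ell$ in $L$ and $L'$. Only the word $L^\ell$ has a nonzero $(i,j)$ entry. Its coefficient is found by formally setting $L'=0$. It equals $g^{(\ell)}(1/2)/\ell!$, where
$$g(z)=\frac{z}{p-(p-1)z/2}.$$
For $p\ge2$ this is a non-affine Möbius map, so none of its derivatives vanishes. ∎

**Proof of Proposition 2.** We may take $\sigma=1$. The process $p^{-1/2}Cx_t$ has transfer function $\Psi(z)=p^{-1/2}C(I-Bz)^{-1}$. Its $h$th coefficient has norm at most $\rho^h$. On the unit circle, $\Psi\Psi^*\succeq I/4$, where $*$ denotes the conjugate transpose.

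Let $\Psi_0$ be the Taylor polynomial of $\Psi$ of degree $p-1$. For sufficiently small distinct nonzero reals $a_1,\dots,a_p$, the function
$$\widetilde\Psi(z)=\frac{\Psi_0(z)}{\prod_s(1-a_sz)}=\sum_{s=1}^p\frac{L_s}{1-a_sz}$$
is within $2\rho^p/(1-\rho)$ of $\Psi$ on the unit circle. The real matrices $L_s$ are defined by partial fractions.

Let every variable at location $s$ follow an AR(1) with coefficient $a_s$, and let the noise vector at that location be $\sqrt p\,L_s\epsilon_t$. The normalized spatial sums of this system have transfer function $\widetilde\Psi$. Adding a sufficiently small independent noise makes its noise covariance positive definite.

Let $V$ and $\widetilde V$ be the covariance matrices of $T+1$ consecutive normalized sums in the two models. The spectral bounds give $V\succeq I/4$ and $\|V-\widetilde V\|_2\le c'_\rho\rho^p$ for every $T$. The total variation distance between $\mathcal N(0,V)$ and $\mathcal N(0,\widetilde V)$ is at most $\tfrac32\|V^{-1/2}\widetilde VV^{-1/2}-I\|_F$ (Devroye et al., 2018, Theorem 1.1). This is at most $6c'_\rho\sqrt{m(T+1)}\,\rho^p$. ∎
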